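\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Open Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ENVY}{\mathrm{ENVY}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\one}{\mathbf{1}}

\title{How Much Disagreement Can Envy-Freeness Tolerate?\\
A $4/3$ Law for Allocating Improvements under Logit Tastes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Reconstruct and Divide project, $n$ homeowners exchange their old apartments for new ones, and each compares her improvement with those of her neighbors. Klein Elmalem, Gonen and Segal-Halevi showed that an envy-free assignment with payments exists if the owners agree on the values of the old apartments, and may fail to exist otherwise. We determine how far the agreement assumption can be relaxed in a random model. Tastes for new apartments are independent standard Gumbel variables, as in the logit model. Valuations of old apartments deviate from market values by independent, unbiased Gaussian errors with standard deviation $\sigma$.

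Our main result is a lower bound that holds for all assignments and payments at once. For $\sigma\le1$, except with probability $O(e^{-cn\sigma^{4/3}})$, every outcome leaves some owner with envy above $c\sigma^{4/3}$, where $c>0$ is an absolute constant.

The bound is tight up to constants, both in the envy and in the exponent. An envy-free outcome exists with high probability if $\sigma\ll n^{-3/4}$, and with high probability none exists if $\sigma\gg n^{-3/4}$. This happens although the expected number of envy-freeable assignments is exactly one for every $n$ and $\sigma$. For $n^{-3/4}\ll\sigma\le1$, the welfare-maximizing assignment has the least possible envy up to a factor that is bounded in probability.
\end{abstract}

\section{Introduction}

When an apartment building is torn down and rebuilt, the owners must agree on who gets which new apartment and who pays whom. Klein Elmalem, Gonen and Segal-Halevi~\cite{KGS} call such projects \emph{Reconstruct and Divide}. In their model an owner envies a neighbor who, by her own valuation, has gained more from the project than she has.

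Without old apartments this is the rent division problem, where a welfare-maximizing assignment can always be made envy-free by payments. It is shown in~\cite{KGS} that this remains true when everyone agrees on the values of the old apartments. It is also shown that an arbitrarily small disagreement can make envy unavoidable. That counterexample is special in two ways: the new apartments are identical, and each owner overrates her own old apartment. One may hope that diverse tastes and small, unbiased disagreements are harmless. For two owners they are.

\begin{example}
Suppose that two owners have welfare difference $x\ge0$ between the two possible assignments. Let $y$ be the sum, over both owners, of the value of her own old apartment minus her value for the other old apartment. The two assignments can be given maximum envy $(y-x)/2$ and $(y+x)/2$, and no less. So the number of assignments that can be made envy-free is zero if $y>x$, two if $y\le-x$, and one otherwise. When $y$ is much smaller than $x$ in absolute value, there is exactly one.
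\end{example}

A large building offers $n!$ assignments, and the best one for envy need not maximize welfare~\cite{KGS2}. In the experiments of~\cite{KGS} the welfare-maximizing assignment left substantial envy, and the authors asked whether a different assignment would do better. We study two questions for random instances. How much disagreement about the old apartments is compatible with envy-freeness? Beyond that level, how much can be gained by a better choice of assignment?

\subsection{Our Results}

All results concern the following model, defined formally in Section~\ref{sec:prelim}. Every apartment has an arbitrary market value. For each new apartment, each of the $n\ge2$ owners adds an independent standard Gumbel taste. For each old apartment, she adds an independent $\mathcal N(0,\sigma^2)$ error. Let $\ENVY(A)$ be the largest pairwise envy in assignment $A$ under the best payments, and let $\OPT=\min_A\ENVY(A)$. An envy-free outcome exists exactly when $\OPT\le0$.

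In Section~\ref{sec:lower} we prove the main result.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that, in this model,
\begin{align*}
\Pr[\OPT\le c\sigma^{4/3}]&\le C\exp(-cn\sigma^{4/3})&&\text{if }0<\sigma\le1,\\
\Pr[\OPT\le c\sigma]&\le C\exp(-cn)&&\text{if }\sigma\ge1.
\end{align*}
\end{theorem}

In Section~\ref{sec:upper} we show that the first bound is tight.

\begin{theorem}\label{thm:upper}
In the same model, let $0<\sigma\le1$ and let $A^*$ maximize the utilitarian welfare. Then:
\begin{enumerate}
\item[(a)] $\Pr[\ENVY(A^*)>K\sigma^{4/3}]\le(8/K)^3$ for every $K>0$;
\item[(b)] $\Pr[\ENVY(A^*)>0]\le C\sigma n^{3/4}$ for an absolute constant $C$;
\item[(c)] $\Pr[\ENVY(A^*)\le0]\ge\frac78\exp(-16n\sigma^{4/3})$.
\end{enumerate}
\end{theorem}

The two theorems immediately answer both questions.

\begin{corollary}
Let $n\to\infty$ and $\sigma=\sigma(n)>0$. The probability that an envy-free outcome exists tends to $1$ if $\sigma n^{3/4}\to0$, and to $0$ if $\sigma n^{3/4}\to\infty$. In the latter case, if also $\sigma\le1$, this probability is $\exp(-\Theta(n\sigma^{4/3}))$, and for every $K\ge1$,
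\[
\Pr[\ENVY(A^*)>K\cdot\OPT]=O(K^{-3})+o(1).
\]
\end{corollary}

Thus the agreement assumption of~\cite{KGS} can be relaxed up to the scale $n^{-3/4}$ and no further. Between that scale and $\sigma=1$, even exhaustive search typically improves on welfare maximization by only a constant factor. Proportionality is much more tolerant: it remains attainable with high probability for $\sigma=o(\sqrt n\log n)$ (Remark~\ref{rem:prop}).

\paragraph{Proof idea.}
A union bound does not prove Theorem~\ref{thm:lower}, because each assignment can be made envy-free with probability exactly $1/n!$. Nor is it enough to show that noise changes the optimal assignment. If the same errors were attached to the new apartments, the optimum would move, but an envy-free outcome would always exist.

We use a feature specific to endowments. Raising an owner's value for her \emph{own} old apartment makes all assignments harder to support at once. We raise these values slightly on a small set of owners, chosen by looking only at the tastes for new apartments. Since the set is small, the distribution of the instance changes little. But the set contains almost all owners on whom two near-optimal assignments differ. An assignment with low envy after the change must therefore have beaten its competitors by a margin before the change. This is unlikely enough for a union bound to succeed.

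\subsection{Related Work}

The closest works are~\cite{KGS} and the companion note~\cite{KGS2}. They express envy through cycle means, extending the envy-graph characterization of Aragones~\cite{Ara} and of Halpern and Shah~\cite{HS}, and they ask about the worst-case complexity of minimizing it. Our question is about existence in typical instances, and we know of no earlier bound for random instances with subjective endowments.

Random instances without endowments have been studied extensively. Gan, Suksompong and Voudouris~\cite{GSV} and Manurangsi and Suksompong~\cite{MS} ask how many spare houses are needed for envy-freeness without money. Wu~\cite{Wu} studies the subsidy needed under random valuations. Peters, Procaccia and Zhu~\cite{PPZ} seek rent divisions that are robust to errors in the reported values. There the true instance always has an envy-free solution, and the difficulty is that the designer does not know it. Here all values are known. Table~\ref{tab} summarizes the comparison.

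\begin{table}[ht]
\centering
\begin{tabularx}{\textwidth}{lXX}
\toprule
Reference & Old apartments & Envy-free outcome with payments\\
\midrule
\cite{Ara,HS} & None & Always exists\\
\cite{KGS} & Agreed values & Always exists\\
\cite{KGS} & Worst-case subjective values & May not exist\\
This paper & Gaussian disagreement $\sigma$, with logit tastes for new apartments & Threshold $\sigma\asymp n^{-3/4}$; least envy of order $\sigma^{4/3}$ for $n^{-3/4}\ll\sigma\le1$\\
\bottomrule
\end{tabularx}
\caption{Existence of envy-free assignments with payments.}\label{tab}
\end{table}

Our tools draw on the random assignment problem. Aldous and Percus~\cite{AP} predicted that changing a fraction $\delta$ of an optimal matching has a cost of order $\delta^3$ per agent. This scaling guided our choice of parameters, but we do not assume it. Mordant~\cite{Mor} changes variables to a uniformly rooted shortest-path dual solution in order to prove a central limit theorem. Wu~\cite{Wu} analyzes the density of minimal payments through choice shares and sums over forests. Lemma~\ref{lem:integral} is a change of variables of the same kind, which is explicit for Gumbel entries. Combining a moment bound with a shift of the disorder is an idea from the study of pinning models~\cite{DGLT}.

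Finally, random stable roommates instances show a similar gap between expectation and existence. The expected number of stable matchings tends to a positive constant, yet Chin and Michelen~\cite{CM} prove that there is typically none. Their method is different: they show that one solution usually comes with many others.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Agents and valuations.}
The agents are $N=\{1,\dots,n\}$ with $n\ge2$. Agent $j$ owns the old apartment $o_j$, and $M$ is a set of $n$ new apartments. For arbitrary fixed market values $\rho$, the valuations are
\[
v_i(a)=\rho(a)+g_{ia}\quad(a\in M),\qquad v_i(o_j)=\rho(o_j)+\sigma\xi_{ij}\quad(j\in N).
\]
All the $g_{ia}$ and $\xi_{ij}$ are independent. The $\xi_{ij}$ are standard normal, and $\Pr[g_{ia}\le x]=\exp(-e^{-x})$, as in the logit model of residential choice~\cite{McF}. Only differences of values matter, so their signs play no role.

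An \emph{assignment} is a bijection $A:N\to M$. For an $N\times M$ matrix $X$, write $X(A)=\sum_iX_{iA_i}$. The utilitarian assignment $A^*$ is the almost surely unique maximizer of $g(A)$. Let $d(A,B)$ be the number of agents with $A_i\ne B_i$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\paragraph{Envy.}
If agent $i$ receives the payment $p_i$, her improvement is $v_i(A_i)-v_i(o_i)+p_i$. Define
\[
\ENVY(A)=\min_{\mathbf p}\max_{i\ne j}\Big[\big(v_i(A_j)-v_i(o_j)+p_j\big)-\big(v_i(A_i)-v_i(o_i)+p_i\big)\Big].
\]
Requiring $\sum_ip_i=0$ makes no difference. We call $A$ \emph{EF-able} if $\ENVY(A)\le0$. We use the following fact from~\cite[Section~3]{KGS}: $\ENVY(A)$ is the maximum average cost of a directed cycle on $N$, where the cost of the arc $(i,j)$, $i\ne j$, is the bracket above at $\mathbf p=0$.

Given assignments $A,B$, let $\pi$ be the permutation with $B_i=A_{\pi(i)}$, and put
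\[
\xi(A,B)=\sum_i(\xi_{ii}-\xi_{i\pi(i)}),\qquad \Delta(A,B)=g(A)-g(B)-\sigma\xi(A,B).
\]
For fixed $A,B$, the variable $\xi(A,B)$ is $\mathcal N(0,2d(A,B))$. Market values cancel around cycles, so the nontrivial cycles of $\pi$ have total cost $-\Delta(A,B)$. The average cost of a union of disjoint cycles is at most that of the best one among them. Hence
\begin{equation}\label{eq:envy}
\ENVY(A)=\max_{B\ne A}\frac{-\Delta(A,B)}{d(A,B)}.
\end{equation}

For a fixed $A$, define the matrix $Y^A$ by $Y^A_{iA_j}=g_{iA_j}-\sigma\xi_{ij}$. Its entries are i.i.d., and
\begin{equation}\label{eq:Y}
\Delta(A,B)=Y^A(A)-Y^A(B).
\end{equation}
So $A$ is EF-able exactly when it is optimal for $Y^A$. By symmetry this has probability $1/n!$, and \emph{the expected number of EF-able assignments is one}.

\paragraph{Two inequalities.}
For a standard Gaussian vector $\xi$, a fixed vector $b$ and a measurable set $\mathcal E$,
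\begin{equation}\label{eq:shift}
\Pr[\xi\in\mathcal E]\le e^{\|b\|_2^2/2}\,\Pr[\xi+b\in\mathcal E]^{1/2}.
\end{equation}
This is Cauchy--Schwarz, since the likelihood ratio has second moment $e^{\|b\|_2^2}$. Also, for $\lambda\ge0$ and $\theta>0$,
\begin{equation}\label{eq:sum}
\frac1\theta\sum_{L\ge1}\exp\Big(\frac{\lambda L}{\theta}-\frac{L^2}{2n}\Big)\le\exp\Big(\frac{(\lambda+1)^2n}{2\theta^2}\Big).
\end{equation}
To see this, maximize $(\lambda+1)L/\theta-L^2/(2n)$ over $L$ and use $\sum_{L\ge1}e^{-L/\theta}\le\theta$.

\section{Counting Near-Optimal Assignments}

\subsection{The Price Tree}

Let $X$ be an $N\times M$ matrix whose entries are linearly independent over $\mathbb Q$; this holds almost surely for all matrices below. Describe a rooted tree on $N$ by its root $r$ and its parent map $T$. For an assignment $B$, let
\[
H_0(B,T)=\{(i,B_i):i\in N\}\cup\{(i,B_{T(i)}):i\ne r\}.
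\]
Say that $T$ \emph{supports} $B$ if there are utilities $s\in\mathbb R^N$ and prices $t\in\mathbb R^M$ such that the \emph{slacks} $\delta_{ia}=s_i+t_a-X_{ia}$ are all nonnegative and vanish on $H_0(B,T)$. The set $H_0(B,T)$ is a spanning tree of the complete bipartite graph on $N\cup M$, so it determines the slacks.

A supported assignment is optimal for $X$. Conversely, if $B$ is optimal, then for each $r$ exactly one tree with root $r$ supports $B$. Indeed, give the arc $(i,j)$ the length $X_{iB_i}-X_{iB_j}$. All cycles have positive length. The conditions say precisely that $t_{B_i}-t_{B_r}$ is the distance from $i$ to $r$ and that $T$ is the tree of shortest paths, which is unique.

Choose $r$ uniformly and independently of everything else, and call the resulting tree the \emph{price tree} of $X$. Let $B$ be the optimum and $T$ the price tree. An agent $i$ \emph{jumps} in an assignment $A$ if $(i,A_i)\notin H_0(B,T)$. Let $J(A)$ be the number of jumping agents, and put
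\[
L(A)=d(A,B),\qquad \gap(A)=X(B)-X(A)=\sum_{i\text{ jumps}}\delta_{iA_i}.
\]
Unless we say otherwise, these notions refer to $X=g$, so that $B=A^*$.

Write $A_i=B_{\pi(i)}$. If $\pi(i)\ne i$ and $i$ does not jump, then $\pi(i)=T(i)$. So every nontrivial cycle of $\pi$ contains a jumping agent. Cutting after each jumping agent splits the $L(A)$ moved agents into $J(A)$ paths, each of which climbs $T$ toward the root.

Integrals $\int dw$ below are over the simplex $\{w\in\mathbb R_{>0}^M:\sum_aw_a=1\}$, with Lebesgue measure on $n-1$ of the coordinates. For integers $c_a\ge0$, Dirichlet's formula states that
\begin{equation}\label{eq:dir}
\int\prod_aw_a^{c_a}\,dw=\frac{\prod_ac_a!}{(n-1+\sum_ac_a)!}.
\end{equation}

\begin{lemma}\label{lem:integral}
Let $X=g+\mu$ for a fixed matrix $\mu$. Fix an assignment $B$, a rooted tree $T$, and a set $F$ of entries disjoint from $H_0=H_0(B,T)$. Suppose that $H=H_0\cup F$ has $\alpha_i$ entries in row $i$ and $\beta_a$ entries in column $a$. Then for $\theta>0$,
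\[
\E\Big[\one\{T\text{ supports }B\}\prod_{(i,a)\in F}e^{-(\theta+1)\delta_{ia}}\Big]
\le\theta^{-|F|}\prod_i(\alpha_i-1)!\int W(w)\prod_aw_a^{\beta_a-1}\,dw,
\]
with equality if $F=\emptyset$, where
\[
W(w)=\prod_{(i,a)\in H}\frac{e^{\mu_{ia}}}{\sum_{b\in M}w_be^{\mu_{ib}}}.
\]
\end{lemma}

\begin{proof}
Fix one price to be zero. Since $H_0$ is a spanning tree, the map from the other $2n-1$ coordinates of $(s,t)$ to $(s_i+t_a)_{(i,a)\in H_0}$ has determinant $\pm1$. We integrate in these coordinates. Put $y_{ia}=e^{\mu_{ia}-s_i-t_a}$. An entry of $H_0$ contributes its density $y_{ia}e^{-y_{ia}}$. An entry outside $H$ contributes the probability $e^{-y_{ia}}$ that its slack is nonnegative. An entry of $F$ contributes
\[
\int_0^\infty e^{-(\theta+1)\delta}\,y_{ia}e^{\delta}\exp(-y_{ia}e^\delta)\,d\delta\le\frac{y_{ia}e^{-y_{ia}}}{\theta}.
\]
The expectation is therefore at most $\theta^{-|F|}\iint\prod_{H}y_{ia}\cdot\exp(-\sum_{i,a}y_{ia})\,ds\,dt$. Integrating out each $s_i$ turns this into
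\[
\theta^{-|F|}\prod_i(\alpha_i-1)!\int\prod_{(i,a)\in H}\frac{e^{\mu_{ia}-t_a}}{\sum_be^{\mu_{ib}-t_b}}\,dt.
\]
Finally, substitute $w_a=e^{-t_a}/\sum_be^{-t_b}$, for which $dt=dw/\prod_aw_a$.
\end{proof}

\subsection{Two First-Moment Bounds}

\begin{lemma}\label{lem:count}
Let $\theta,z>0$ and $x=2z/\theta$. For every $L\ge2$,
\[
\E\sum_{A:\,L(A)=L}z^{J(A)}e^{-(\theta+1)\gap(A)}\le x\exp\Big(xL-\frac{L^2}{2n}\Big).
\]
\end{lemma}

\begin{proof}
We may assume $L\le n$. Fix the optimum $B$, a permutation $\pi$ whose set $D$ of moved points has size $L$, and a set $I\subseteq D$ meeting every nontrivial cycle of $\pi$. Let $A_i=B_{\pi(i)}$. We sum over the rooted trees $T$ for which $I$ is the set of jumping agents. Each such tree contains the arcs $i\to\pi(i)$ for $i\in D\setminus I$.

Apply Lemma~\ref{lem:integral} with $\mu=0$ and $F=\{(i,A_i):i\in I\}$, so that $W=1$. We have $\alpha_i\le3$ on $I$ and $\alpha_i\le2$ elsewhere, and thus $\prod_i(\alpha_i-1)!\le2^{|I|}$. Writing $w_j$ for $w_{B_j}$,
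\[
\prod_aw_a^{\beta_a-1}=\prod_{i\in I}w_{\pi(i)}\prod_{i\ne r}w_{T(i)}
=\prod_{j\in D}w_j\prod_{i\notin D\setminus I,\ i\ne r}w_{T(i)}.
\]
The prescribed arcs partition $N$ into directed paths, including single vertices. Let their $w$-weights be $q_1,\dots,q_m$. A rooted tree containing these arcs amounts to a rooted tree on the $m$ paths, together with a choice of a vertex in the parent path for the last vertex of each non-root path. By the weighted Cayley formula, the last product in the display sums over all these trees, with all possible roots, to $(q_1+\dots+q_m)^{m-1}=1$.

Each root is chosen with probability $1/n$. By \eqref{eq:dir}, the triple $(B,\pi,I)$ therefore contributes at most
\begin{equation}\label{eq:triple}
\frac{x^{|I|}}{n\,(n+L-1)!}.
\end{equation}

The sum of $x^{|I|}$ over $I$ is the product of $(1+x)^\ell-1$ over the cycle lengths $\ell$ of $\pi$ on $D$. We bound the sum over $\pi$ by allowing all permutations of $D$. The exponential formula gives
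\[
\exp\Big(\sum_{\ell\ge1}\big((1+x)^\ell-1\big)\frac{u^\ell}{\ell}\Big)=\frac{1-u}{1-(1+x)u},
\]
so that sum is at most $L!\,x(1+x)^{L-1}$. There are $n!$ choices of $B$ and $\binom nL$ choices of $D$. The total is at most
\[
x(1+x)^{L-1}\prod_{j=0}^{L-1}\frac{n-j}{n+j}\le xe^{xL}e^{-L(L-1)/n}\le xe^{xL-L^2/(2n)}.\qedhere
\]
\end{proof}

Say that $A$ has \emph{margin $\varepsilon$ with error $R$} if $\Delta(A,B)\ge\varepsilon\,d(A,B)-R$ for all assignments $B$. The same computation shows that such assignments are rare.

\begin{lemma}\label{lem:margin}
For $\varepsilon\ge0$ and $0<R\le n$, the probability that some assignment has margin $\varepsilon$ with error $R$ is at most
\[
3\exp\big(-(n-3)\varepsilon+6n\sigma^2+7(nR^2)^{1/3}\big).
\]
\end{lemma}

\begin{proof}
Fix $A$. Obtain $X$ from $Y^A$ by subtracting $\varepsilon$ from each entry $(i,A_i)$. In this proof $\gap$ refers to $X$. By \eqref{eq:Y}, $A$ has margin $\varepsilon$ with error $R$ exactly when $\gap(A)\le R$.

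Condition on $\xi$, so that $X=g+\mu$ with $\mu_{iA_j}=-\sigma\xi_{ij}-\varepsilon\one\{i=j\}$. Expand $\E e^{-(\theta+1)\gap(A)}$ as in the previous proof, with $z=1$. The only new term in each integral is $W(w)$. By Jensen's inequality,
\[
\log W(w)\le\sum_{i,a}\big(\one\{(i,a)\in H\}-\alpha_iw_a\big)\mu_{ia}.
\]
For fixed $H$ and $w$, the right side is a Gaussian function of $\xi$. Every $H$ that occurs contains all the entries $(i,A_i)$ and has $\alpha_i\le3$. So the mean is at most $-(n-3)\varepsilon$, and the variance is at most $\sigma^2\sum_i(\alpha_i+\alpha_i^2)\le12n\sigma^2$. Hence
\[
\E_\xi W(w)\le e^{-(n-3)\varepsilon+6n\sigma^2},
\]
and after averaging over $\xi$, the bound \eqref{eq:triple} holds with this extra factor.

Since $A$ is fixed, $\pi$ now determines $B$, which saves the factor $n!$. For $\pi$ equal to the identity, \eqref{eq:triple} equals $1/n!$. Summing over $L$ and using \eqref{eq:sum} with $\lambda=2$,
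\[
n!\,\E e^{-(\theta+1)\gap(A)}\le e^{-(n-3)\varepsilon+6n\sigma^2}\big(1+2e^{9n/(2\theta^2)}\big).
\]
Take $\theta=(n/R)^{1/3}\ge1$. Then $(\theta+1)R+9n/(2\theta^2)\le7(nR^2)^{1/3}$. Markov's inequality and a union bound over $A$ complete the proof.
\end{proof}

\subsection{The Trunk}

For an integer $h\ge1$, the \emph{trunk} $S_h$ is the set of agents who have a descendant $2h$ levels below them in the price tree of $g$. On a path that climbs the tree, all vertices except the first $2h$ are in $S_h$. So an assignment $A$ differs from $A^*$ on at most $2hJ(A)$ agents outside the trunk, and for all $A,B$,
\begin{equation}\label{eq:out}
\big|\{i\notin S_h:A_i\ne B_i\}\big|\le2h\big(J(A)+J(B)\big).
\end{equation}

\begin{lemma}\label{lem:trunk}
If $1\le h\le\sqrt n$, then $\Pr\big[|S_h|>60n/h\big]\le Ce^{-n/h^2}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:integral} with $\mu=0$ and $F=\emptyset$. By \eqref{eq:dir}, the probability that the price tree equals $T$ is proportional to $\prod_jc_j!$, where $c_j$ is the number of children of $j$. Order the children of each vertex at random and erase the labels. The result is a uniformly random plane tree on $n$ vertices. Its contour walk, which records the depth during a depth-first traversal, is a uniform Dyck path with $2n-2$ steps.

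Call a vertex a \emph{checkpoint} if its depth is divisible by $h$ and it has a descendant $h$ levels below. Each trunk vertex is a checkpoint or one of the $h-1$ nearest ancestors of a checkpoint. Thus there are at least $|S_h|/h$ checkpoints.

Call a time interval a \emph{rise} if the walk ends it $h$ higher than it began. Each checkpoint gives a rise: take the first visit to a descendant $h$ levels below it, and start from the last preceding visit to the checkpoint. These rises share no steps, since they use different ranges of depths or different subtrees. Put $u=\lceil27n/h^2\rceil$. If $|S_h|>60n/h$, the walk has at least $2u+2$ disjoint rises.

Append a down-step and rotate the sequence of steps uniformly at random. By the cycle lemma, the result is a uniform arrangement of $n-1$ up-steps and $n$ down-steps. Split it into blocks of lengths $n$ and $n-1$. The rotation and the split destroy at most two rises, so one block has $u$ disjoint rises. A block of length $m\in\{n-1,n\}$ equals any given pattern with probability at most
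\[
\binom{2n-1-m}{\lfloor(2n-1-m)/2\rfloor}\Big/\binom{2n-1}{n}\le C2^{-m}.
\]
It therefore suffices to bound the probability that a simple random walk has $u$ disjoint rises within $n$ steps.

Let $\tau$ be the first time that this walk is $h$ above its running minimum. If $\tau\le h^2/8$, the walk reaches distance $h/2$ from its start by time $h^2/8$. By Kolmogorov's maximal inequality this has probability at most $1/2$. So $\E e^{-8\tau/h^2}\le(1+e^{-1})/2<e^{-1/3}$. Selecting rises greedily, and writing $\tau_1,\tau_2,\dots$ for independent copies of $\tau$, the required probability is at most
\[
\Pr[\tau_1+\dots+\tau_u\le n]\le e^{8n/h^2-u/3}\le e^{-n/h^2}.\qedhere
\]
\end{proof}

\section{A Lower Bound for All Assignments}\label{sec:lower}

\subsection{Small Disagreement}

In this subsection $\sigma\le1$, and we put
\[
\theta=\sigma^{-2/3},\qquad k=n/\theta^2=n\sigma^{4/3},\qquad \Psi(A)=J(A)+L(A)/\theta.
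\]
We first control the noise and the number of jumps for all pairs of assignments simultaneously.

\begin{lemma}\label{lem:uniform}
There is an absolute constant $C_1>0$ such that, if $k\ge1$, then with probability at least $1-2e^{-k}$ all assignments $A,B$ satisfy
\begin{equation}\label{eq:uniform}
8\theta\sigma|\xi(A,B)|+\Psi(A)+\Psi(B)\le2\theta\big(\gap(A)+\gap(B)\big)+C_1k.
\end{equation}
\end{lemma}

\begin{proof}
Let $Q=\sum_A\exp\big(J(A)+65L(A)/\theta-2\theta\,\gap(A)\big)$. Since $2\theta\ge\theta+1$, Lemma~\ref{lem:count} with $z=e$ and \eqref{eq:sum} give $\E Q\le e^{Ck}$. Thus $Q\le e^{(C+1)k}$ except with probability $e^{-k}$.

Condition on $g$ and the root. As $\theta^2\sigma^2=1/\theta$ and $d(A,B)\le L(A)+L(B)$,
\[
\E_\xi e^{8\theta\sigma|\xi(A,B)|}\le2e^{64(L(A)+L(B))/\theta}.
\]
It follows that
\[
\E_\xi\sum_{A,B}\exp\Big(8\theta\sigma|\xi(A,B)|+\Psi(A)+\Psi(B)-2\theta\big(\gap(A)+\gap(B)\big)\Big)\le2Q^2.
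\]
Except with probability $e^{-k}$, this sum is at most $2Q^2e^k$, and then so is each term. Taking logarithms gives \eqref{eq:uniform}.
\end{proof}

\begin{proposition}\label{prop:small}
There are absolute constants $\sigma_0\in(0,1)$ and $c,C>0$ such that $\Pr[\OPT\le c\sigma^{4/3}]\le Ce^{-ck}$ whenever $0<\sigma\le\sigma_0$.
\end{proposition}

\begin{proof}
We may assume $k\ge1$, by enlarging $C$. Let $\eta\in(0,1/2]$ be a sufficiently small absolute constant, and set
\[
\sigma_0=\eta^9,\qquad \varepsilon=\eta^5/\theta^2=\eta^5\sigma^{4/3},\qquad h=\lceil\eta^4\theta\rceil,\qquad R=12C_1\varepsilon hk.
\]
Then $\theta\ge\eta^{-6}$ and $\eta^4\theta\le h\le2\eta^4\theta\le\theta\le\sqrt n$.

Form a \emph{modified instance} by adding $3\varepsilon$ to $v_i(o_i)$ for every $i\in S_h$. Let $\OPT'$ be its least envy. The symbols $\Delta$ and $\xi$ continue to refer to the original instance.

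\medskip\noindent\emph{Step 1: low envy in the modified instance forces a margin in the original one.}
Suppose that \eqref{eq:uniform} holds and that $A$ has envy at most $\varepsilon$ in the modified instance. For an assignment $B$, write $d=d(A,B)$, and let $d_{\rm out}$ count the agents outside $S_h$ on whom $A$ and $B$ differ. The modification lowers $\Delta(A,B)$ by $3\varepsilon(d-d_{\rm out})$. So \eqref{eq:envy} gives
\begin{equation}\label{eq:mod}
\Delta(A,B)\ge2\varepsilon d-3\varepsilon d_{\rm out}\ge-\varepsilon d.
\end{equation}

First take $B=A^*$, for which $\Delta(A,A^*)=-\gap(A)-\sigma\xi(A,A^*)$. By \eqref{eq:mod} and \eqref{eq:uniform},
\[
\theta\,\gap(A)\le\theta\sigma|\xi(A,A^*)|+\eta^5L(A)/\theta\le\tfrac18\big(2\theta\,\gap(A)+C_1k\big).
\]
Hence $\theta\,\gap(A)\le C_1k/6$.

Now let $B$ be arbitrary. Substituting $\gap(B)\le\Delta(A,B)+\gap(A)+\sigma|\xi(A,B)|$ into \eqref{eq:uniform} yields
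\[
J(A)+J(B)\le2\theta\Delta(A,B)+2C_1k.
\]
By \eqref{eq:out}, $d_{\rm out}\le4h(\theta\Delta(A,B)+C_1k)$. Returning to \eqref{eq:mod}, we obtain
\[
(1+12\varepsilon h\theta)\,\Delta(A,B)\ge2\varepsilon d-R.
\]
The factor on the left lies in $[1,2]$, since $12\varepsilon h\theta\le12\eta^5\le1$. Therefore $\Delta(A,B)\ge\varepsilon d-R$ for every $B$. That is, $A$ has margin $\varepsilon$ with error $R$.

\medskip\noindent\emph{Step 2: the modified instance rarely has low envy.}
For small $\eta$ our parameters satisfy
\[
n\varepsilon=\eta^5k,\qquad 3\varepsilon\le1,\qquad n\sigma^2=k/\theta\le\eta^6k,\qquad R\le24C_1\eta^9n/\theta^3\le n.
\]
In particular, $(nR^2)^{1/3}\le(24C_1)^{2/3}\eta^6k$. Put $C_2=6+7(24C_1)^{2/3}$, which does not depend on $\eta$. By Step~1 and Lemmas~\ref{lem:margin} and~\ref{lem:uniform},
\[
\Pr[\OPT'\le\varepsilon]\le2e^{-k}+9\exp(-\eta^5k+C_2\eta^6k)\le11e^{-\eta^5k/2},
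\]
provided that $C_2\eta\le1/2$.

\medskip\noindent\emph{Step 3: undoing the modification.}
Condition on $g$ and the root. This fixes $S_h$ and leaves $\xi$ standard Gaussian. The modification shifts $\xi$ by a vector $b$ with $|S_h|$ nonzero coordinates, each equal to $3\varepsilon/\sigma$. If $|S_h|\le60n/h$, then
\[
\|b\|_2^2\le\frac{9\eta^{10}}{\theta}\cdot\frac{60n}{\eta^4\theta}=540\eta^6k.
\]
Apply \eqref{eq:shift} conditionally and average, using the concavity of the square root. By Lemma~\ref{lem:trunk} and $n/h^2\ge k$,
\[
\Pr[\OPT\le\varepsilon]\le Ce^{-k}+e^{270\eta^6k}\Pr[\OPT'\le\varepsilon]^{1/2}\le Ce^{-k}+\sqrt{11}\,e^{-\eta^5k/8},
\]
provided that $270\eta\le1/8$.
\end{proof}

\subsection{Large Disagreement}

When $\sigma$ is bounded away from zero, we can afford to shift every agent.

\begin{proposition}\label{prop:large}
There are absolute constants $c,C>0$ such that $\Pr[\OPT\le c\sigma]\le Ce^{-cn}$ whenever $\sigma\ge\sigma_0$.
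\end{proposition}

\begin{proof}
Fix $A$ and let $Z=Y^A/\sigma$. Its entries are i.i.d.\ with density $f(x)=\E\varphi(x-G/\sigma)$, where $\varphi$ is the standard normal density and $G$ is standard Gumbel. As a convolution of log-concave densities, $f$ is log-concave. Uniformly in $\sigma\ge\sigma_0$, the value $f(0)$ is bounded away from zero and $f(x)\to0$ as $x\to\infty$. So there is an absolute $x_0\ge1$ with $f(x_0)\le f(0)/e$. Put $\gamma=1/x_0$ and $\delta=\gamma/8$. Log-concavity gives
\begin{equation}\label{eq:slope}
f(x+\delta)\le e^{-\gamma\delta}f(x)\qquad(x\ge x_0).
\end{equation}
Call an entry \emph{high} if it exceeds $x_0+1$. Each entry is high with probability at least some absolute $q>0$.

Suppose that $\ENVY(A)\le-\delta\sigma$, that is, $Z(A)-Z(B)\ge\delta\,d(A,B)$ for all $B$. Let $m=\lceil n^{2/3}\rceil$. At least one of two cases occurs.
\begin{enumerate}
\item There are $m$ agents whose entries $Z_{iA_i}$ are not high. Since $A$ is optimal for $Z$, no two of them have both $Z_{iA_j}$ and $Z_{jA_i}$ high. This case has probability at most $2^n(1-q^2)^{\binom m2}$.
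\item There are $n-m$ agents whose entries $Z_{iA_i}$ are high. Lowering these entries by $\delta$ leaves them above $x_0$ and leaves $A$ optimal. Since $A$ is optimal for $Z$ with probability $1/n!$, a translation and \eqref{eq:slope} bound the probability of this case by $\binom nm e^{-\gamma\delta(n-m)}/n!$.
\end{enumerate}
Summing over $A$ gives $\Pr[\OPT\le-\delta\sigma]\le e^{-\gamma\delta n+o(n)}$, uniformly in $\sigma\ge\sigma_0$.

Adding $2\delta$ to every $\xi_{ii}$ raises $\OPT$ by exactly $2\delta\sigma$, by \eqref{eq:envy}. So \eqref{eq:shift} gives
\[
\Pr[\OPT\le\delta\sigma]\le e^{2\delta^2n}\Pr[\OPT\le-\delta\sigma]^{1/2}\le e^{-\gamma\delta n/4+o(n)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use Proposition~\ref{prop:small} for $\sigma\le\sigma_0$ and Proposition~\ref{prop:large} otherwise. For $\sigma_0\le\sigma\le1$, note that $\sigma^{4/3}\le\sigma\le1$.
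\end{proof}

\begin{remark}
By \eqref{eq:envy}, raising any $v_i(o_i)$ cannot decrease $\OPT$. Theorem~\ref{thm:lower} therefore remains true if the owners also overrate their own old apartments by arbitrary nonnegative amounts.
\end{remark}

\section{The Utilitarian Assignment}\label{sec:upper}

The matching bounds are simpler, because $A^*$ does not depend on $\xi$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\varepsilon\ge0$, and let $\theta\ge1$ now be a free parameter. If $\ENVY(A^*)>\varepsilon$, then by \eqref{eq:envy},
\[
\sum_{B\ne A^*}\exp\Big((\theta+1)\big(\sigma\xi(A^*,B)-\gap(B)-\varepsilon L(B)\big)\Big)>1.
\]
Given $g$, the expectation of $e^{(\theta+1)\sigma\xi(A^*,B)}$ is at most $e^{4\theta^2\sigma^2L(B)}$. Markov's inequality and Lemma~\ref{lem:count} with $z=1$ give
\begin{equation}\label{eq:upper}
\Pr[\ENVY(A^*)>\varepsilon]\le\frac2\theta\sum_{L\ge2}\exp\Big(\Big[\frac2\theta+4\theta^2\sigma^2-\theta\varepsilon\Big]L-\frac{L^2}{2n}\Big).
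\end{equation}

(a) We may assume $K\ge8$. Take $\varepsilon=K\sigma^{4/3}$ and $\theta=K\sigma^{-2/3}/8$. The square bracket in \eqref{eq:upper} equals $(16/K-K^2/16)\sigma^{2/3}$, which is at most $-K^2\sigma^{2/3}/32$. Summing the geometric series bounds the probability by
\[
\frac2\theta\cdot\frac{32}{K^2\sigma^{2/3}}=\frac{512}{K^3}.
\]

(b) We may assume $y:=\sigma n^{3/4}\le1$. Take $\varepsilon=0$ and $\theta=\sqrt n/y$. The square bracket is at most $6/\sqrt n$. By \eqref{eq:sum}, with $\sqrt n$ in place of $\theta$, the probability is at most $2e^{49/2}y$.

(c) Let $\varepsilon=16\sigma^{4/3}$ and fix $A$. Adding $\varepsilon$ to every $g_{iA_i}$ maps the event $\{A^*=A,\ \ENVY(A)\le\varepsilon\}$ into the event $\{A^*=A,\ \ENVY(A)\le0\}$. The Gumbel density $\exp(-x-e^{-x})$ shrinks by a factor of at most $e^{\varepsilon}$ when $x$ increases by $\varepsilon$. Summing over $A$ and using (a),
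\[
\Pr[\ENVY(A^*)\le0]\ge e^{-n\varepsilon}\Pr[\ENVY(A^*)\le\varepsilon]\ge\tfrac78e^{-n\varepsilon}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:prop}
An outcome is \emph{proportional} if each agent's improvement is at least the average improvement, by her own valuation. By~\cite[Section~4]{KGS}, balanced payments can make $A^*$ proportional exactly when the agents' shortfalls at zero payments have a nonpositive sum. In our model this sum is
\[
\frac1n\sum_{i,a}g_{ia}-g(A^*)+\sigma\sum_i\Big(\xi_{ii}-\frac1n\sum_j\xi_{ij}\Big).
\]
The first term is $O(n)$ in probability, and the last is $\mathcal N(0,(n-1)\sigma^2)$. The maximum of $j$ standard Gumbel variables is a standard Gumbel variable plus $\log j$. Choosing greedily row by row thus shows that $g(A^*)\ge\log n!-O(n)$ with high probability. So a proportional outcome exists with high probability whenever $\sigma=o(\sqrt n\log n)$.
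\end{remark}

\section{Conclusions and Future Work}

With logit tastes and Gaussian disagreement, envy-free allocation of improvements survives up to the scale $\sigma\asymp n^{-3/4}$. Above that scale, and for $\sigma\le1$, the least envy has order $\sigma^{4/3}$, and welfare maximization attains this order. Throughout the range $n^{-3/4}\ll\sigma\ll\sqrt n\log n$, a typical instance admits a proportional outcome and no envy-free one. The experiments in~\cite{KGS} found this pattern for the utilitarian assignment, although their valuations are built from shared characteristics and fall outside our model.

Our proofs use the Gumbel distribution through the explicit integral in Lemma~\ref{lem:integral}. We have not treated other distributions or correlated tastes, and we have not optimized any constants.

\begin{question}
For $n^{-3/4}\ll\sigma\ll1$, do $\OPT/\sigma^{4/3}$ and $\ENVY(A^*)/\sigma^{4/3}$ converge in distribution? If so, how much smaller is the first limit than the second?
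\end{question}

\end{document}
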